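# Random Coefficients Logit Demand with Interactive Fixed Effects: Efficient Estimation without Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moon, Shum and Weidner (2018) estimate random coefficients logit demand with a factor structure in unobserved quality. Their limit theorem needs auxiliary instruments, even for exogenous regressors, and a high-level condition that the instruments explain more than the factors do. We remove both requirements for exogenous regressors when the characteristics with random coefficients are bounded. Idiosyncratic variation in the characteristics identifies all parameters globally, whatever the market shares. Nonlinear least squares with a leave-one-product-out bias correction is $\sqrt{JT}$-consistent and asymptotically normal. Under homoscedasticity its variance is no larger than that of their estimator for any instruments and weights. With normal errors and bounded, strictly exogenous regressors it is efficient. For endogenous regressors we obtain their limit distribution under a strictly weaker relevance condition.

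## 1 Introduction

Demand for differentiated products is usually estimated with the model of Berry, Levinsohn and Pakes (1995, hereafter BLP). Moon, Shum and Weidner (2018, hereafter MSW) give its unobserved product quality a factor structure that may be freely related to price and the other characteristics. They propose a least squares-minimum distance (LS-MD) estimator. Their main result, Theorem 5.2, gives its normal limit as the number of products $J$ and the number of markets $T$ grow.

That theorem needs auxiliary instruments for the taste parameters even when every regressor is exogenous with respect to the idiosyncratic error. At every false parameter value, the regressors and instruments must also explain more of the change in unobserved quality than the factor loadings can. MSW examine this condition for one simulation design. They leave open a general analysis, for lack of results on the inverse of the share equations. They also leave open the efficiency bound and the estimation of the number of factors.

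We improve their theorem in three ways.

1. **Identification.** Their relevance condition can be replaced by a weaker condition that involves no instruments. We prove that the weaker condition holds globally whenever the characteristics have idiosyncratic variation, continuous for those with random coefficients (Theorem 3.1).
2. **Estimation.** Bias-corrected least squares over all parameters has a centered normal limit at rate $\sqrt{JT}$ (Theorem 5.2). Heteroscedastic errors and predetermined regressors are allowed, as in MSW. Only an upper bound on the number of factors is needed, and individual market shares need not be small.
3. **Efficiency.** Under homoscedasticity the estimator is at least as precise as every LS-MD estimator. In the Gaussian model with bounded, strictly exogenous regressors it attains the efficiency bound (Theorem 5.3).

Regressors that are correlated with the idiosyncratic error still need instruments. For that case we recover the limit distribution of MSW under a strictly weaker relevance condition (Theorem 5.4).

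Least squares is normally avoided in this model, because the inverted mean utilities depend on the errors through the shares. That dependence runs through one smooth function per market, so its effect vanishes as $J$ grows. It leaves a bias that matters at the $\sqrt{JT}$ scale, which we remove by deleting one product at a time.

We add one restriction to those of MSW. The characteristics with random coefficients are bounded, and the taste distribution belongs to a smooth family with exponential moments. In return, their high-level smoothness assumptions on the inverse become consequences. Like MSW, we assume strong factors and proportional growth of $J$ and $T$ for the limit distribution.

The closest work on identification is Lu, Shi and Tao (2023). They write the many-product model in partially linear form and identify the taste distribution from its nonlinear part. We use their representation, and the Laplace transform argument in Lemma A.2 follows the same idea. What we add is a quantitative bound that is uniform over markets and survives the removal of any low-rank matrix. Berry, Linton and Pakes (2004) give a many-product limit theory for GMM with shares of order $1/J$. Jiang, Manchanda and Rossi (2009) use a likelihood with normal errors, and Reynaert and Verboven (2014) study optimal instruments. Jin and Xie (2026) show that even optimal instruments can fail to identify the model. They estimate efficiently for fixed $J$, assuming identification by conditional moments. None of these papers has interactive fixed effects.

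For linear panels, least squares with interactive fixed effects and its bias are due to Bai (2009) and Moon and Weidner (2015, 2017), and efficiency is studied by Iwakura and Okui (2014). Norkutė et al. (2021) and Hong, Su and Jiang (2023) develop instrumental variable estimators, and Armstrong, Weidner and Zeleneev (2022) treat weak factors. Share inversion is an optimal transport problem (Bonnet et al., 2022), and our Lemma A.1 is a counterpart, with unbounded tastes, of the smoothness results of Carlier, Chizat and Laborde (2024). The deletion device follows the jackknife idea of Angrist, Imbens and Krueger (1999).

Section 2 sets out the model and Section 3 treats identification. Section 4 defines the estimators, Section 5 gives their asymptotic properties, and Section 6 concludes. All proofs are in the appendix.

### Notation

Let $n=JT$. For matrices, $\langle A,B\rangle={\rm Tr}(A'B)$, and $\|A\|_F$, $\|A\|$ and $|A|_\infty$ are the Frobenius norm, the spectral norm and the largest absolute entry. We write $A_t$ for column $t$, $A^+$ for the Moore–Penrose inverse, ${\rm dg}(A)$ for the diagonal part, and $[A]_R$ for the singular value decomposition truncated at rank $R$. The projector onto the columns of $A$ is $P_A$, and $M_A=I-P_A$. For a list of matrices, $a\cdot A=\sum_k a_kA_k$, and $\langle A,B\rangle$ is the vector of the $\langle A_k,B\rangle$. The Euclidean norm is $|\cdot|$. Positive constants $c,C$ do not depend on $J,T$ and may change between lines. "Wpa1" means with probability approaching one.

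## 2 Model

Product $j$ in market $t$ has characteristics $X_{jt}=(W_{jt}',U_{jt}')'\in\mathbb R^K$. The subvector $W_{jt}\in\mathbb R^d$ carries random coefficients, and $U_{jt}$ may be absent. Given mean utilities $\delta_{jt}$ and a taste distribution $G_\alpha$, market shares are

$$
s_{jt}=\int\frac{\exp(\delta_{jt}+W_{jt}'v)}{1+\sum_{l=1}^J\exp(\delta_{lt}+W_{lt}'v)}\,dG_\alpha(v). \tag{2.1}
$$

The data are generated by $\alpha^0$ and

$$
\delta^0_{jt}=X_{jt}'\beta^0+\Gamma^0_{jt}+e_{jt},\qquad \Gamma^0=\lambda^0f^{0\prime},
$$

where $\lambda^0$ is $J\times R$ and $f^0$ is $T\times R$. The matrix $\Gamma^0$ is non-random, and the law of $X$ may depend on it.

For each $\alpha$, equation (2.1) has a unique solution $\delta(\alpha)$ at the observed shares (Berry, 1994; BLP). For $\theta=(\alpha,\beta)\in\mathcal A\times\mathbb R^K$, define the $J\times T$ matrices

$$
\xi(\theta)=\delta(\alpha)-\beta\cdot X,\qquad \Delta(\theta)=\xi(\theta)-\xi(\theta^0).
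$$

Thus $\xi(\theta^0)=\Gamma^0+e$.

**Assumption RC (Random Coefficients).**

(i) All $W_{jt}$ lie in a fixed closed ball $\mathbb B$ centered at zero.

(ii) $\mathcal A\subset\mathbb R^L$ is compact and convex, with $\alpha^0$ in its interior. Each $G_\alpha$ has mean zero and a density $g_\alpha$ with respect to a fixed measure. The density is three times continuously differentiable in $\alpha$. It and these derivatives are dominated by a function $\bar g$ such that $e^{c|v|}\bar g(v)$ is integrable for every $c$.

(iii) $G_\alpha\ne G_{\alpha^0}$ for $\alpha\neq\alpha^0$, and $a'\nabla_\alpha g_{\alpha^0}$ is not almost everywhere zero for $a\ne0$.

Parts (ii) and (iii) hold for normal tastes when $\alpha$ lists the free entries of a covariance matrix that is positive definite throughout $\mathcal A$.

We use the following form of the inverse. Give the outside good the index $0$, with $W_{0t}=0$ and $\delta_{0t}=0$. Let $\mu_t(\alpha)$ be the probability measure with mass $\mu_{jt}(\alpha)\propto\exp\delta_{jt}(\alpha)$ at $W_{jt}$, for $j=0,\dots,J$. For any probability measure $\mu$ on $\mathbb B$, let

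$$
m_\mu(v)=\int e^{x'v}d\mu(x),\qquad F(x;\mu,\alpha)=\int\frac{e^{x'v}}{m_\mu(v)}\,dG_\alpha(v).
$$

Equation (2.1) says that $s_{jt}=\mu_{jt}(\alpha)F(W_{jt};\mu_t(\alpha),\alpha)$. Hence

$$
\delta_{jt}(\alpha)=\log\frac{s_{jt}}{s_{0t}}-\psi_t(W_{jt};\alpha),\qquad 
\psi_t(x;\alpha)=\log\frac{F(x;\mu_t(\alpha),\alpha)}{F(0;\mu_t(\alpha),\alpha)}. \tag{2.2}
$$

## 3 Identification

Let $\mathcal P$ be the orthogonal projection, in the space of $J\times T$ matrices, onto the span of the exogenous regressors and the instruments. The relevance condition of MSW, their Assumption 1(v), is that wpa1, for all $\theta$,

$$
\|\mathcal P\Delta(\theta)\|_F^2-\max_{\lambda\in\mathbb R^{J\times R}}\|P_{(\lambda,\lambda^0)}\Delta(\theta)\|_F^2\ \ge\ c\,n\,|\theta-\theta^0|^2. \tag{3.1}
$$

We replace it by the following condition, in which $\bar R\ge R$ is a fixed upper bound on the number of factors.

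**Assumption NC (Non-collinearity).** Wpa1, for all $\theta$ and all $\Gamma$ of rank at most $\bar R$,

$$
\|\Delta(\theta)+\Gamma^0-\Gamma\|_F^2\ \ge\ c\,n\,|\theta-\theta^0|^2 .
$$

The next assumption is a primitive sufficient condition. It concerns only the characteristics.

**Assumption VAR (Idiosyncratic Variation).** There are $\varepsilon>0$, an ordering of the cells $(j,t)$, and a filtration to which $X_{jt}$ is adapted, with the following property. Given the preceding $\sigma$-field, the law of $X_{jt}$ is at least $\varepsilon\,Q_W\otimes Q_U$. Here $Q_W$ is uniform on a ball of radius $\varepsilon$, and $Q_U$ is a probability law with $Q_U(|w'U-a|\ge\varepsilon)\ge\varepsilon$ for all unit vectors $w$ and all real $a$. Both laws may depend on the cell, the sample size and the past.

**Theorem 3.1 (Identification).**

(a) *Let Assumptions RC and VAR hold, and let $\mathbb E|X_{jt}|^2\le C$. Then Assumption NC holds for every fixed $\bar R$, as $J,T\to\infty$ at any relative rate.*

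(b) *If (3.1) holds for some choice of instruments, then Assumption NC holds with $\bar R=R$.*

The proof of (a) rests on a deterministic fact. In every market, a change in $\alpha$ changes $\psi_t(\cdot\,;\alpha)$ by a function that is not affine on any ball, and its distance from the affine functions is at least proportional to $|\alpha-\alpha^0|$. The constant depends on neither $J$ nor the shares. A low-rank matrix has too few parameters to reproduce such functions at $JT$ random points.

### 3.1 Discussion of the Identification Conditions

The matrix in Assumption NC is the difference between the errors implied by $(\theta,\Gamma)$ and the true errors. If it vanished for some $\theta\ne\theta^0$, two parameter values would reproduce the data with identical errors. Assumption NC excludes this quantitatively.

Assumption VAR holds if $X_{jt}$ is a function of the fixed effects and earlier cells, plus an independent innovation whose density is bounded below on a fixed ball. Regressors without random coefficients may be discrete. As in MSW, low-rank regressors are excluded. Part (a) assumes nothing about the errors, so the outside share may vanish and single products may dominate their markets.

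## 4 Least Squares Estimator

**Definition.** The estimator is computed in three steps.

*Step 1.* Minimize $\|\xi(\theta)-\Gamma\|_F^2$ over $\theta$ and over $\Gamma$ of rank at most $\bar R$. Call the minimizer $\tilde\theta$. Let $\hat R$ be the number of singular values of $\xi(\tilde\theta)$ above $\sqrt n\min(J,T)^{-1/4}$.

*Step 2.* Repeat the minimization with rank at most $\hat R$. This gives $\hat\theta$, $\hat\Gamma$ and $\hat e=\xi(\hat\theta)-\hat\Gamma$.

*Step 3.* With the quantities defined below, set

$$
\hat\theta^*=\hat\theta-(n\hat H)^{-1}(\hat b_0+\hat b_1+\hat b_2+\hat b_3).
$$

The correction needs the derivative of the inverse. Let $\dot G_\alpha$ be the vector measure with density $\nabla_\alpha g_\alpha$. For given $(\mu,\alpha)$ and $F=F(\cdot\,;\mu,\alpha)$, put

$$
\gamma(x)=\frac1{F(x)}\int\frac{e^{x'v}}{m_\mu(v)}\,d\dot G_\alpha(v),\qquad 
\Pi(x,y)=\frac1{F(x)}\int\frac{e^{(x+y)'v}}{m_\mu(v)^2}\,dG_\alpha(v).
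$$

Let $q(\cdot\,;\mu,\alpha)$ be the $\mathbb R^L$-valued solution of

$$
q(x)=\gamma(x)+\int\Pi(x,y)\,q(y)\,d\mu(y),\qquad q(0)=0. \tag{4.1}
$$

For discrete $\mu$ this is a finite linear system.

Let $D_k=-\partial\xi(\theta)/\partial\theta_k$. For $k>L$ this is a regressor. For $k\le L$, Lemma A.1 shows that its entries are $q_k(W_{jt};\mu_t,\alpha)$, where $\mu_t=\mu_t(\alpha)$. Let $M_\lambda$ and $M_f$ project off the column and row spaces of $\Gamma$, and write $A^{\lambda f}=M_\lambda AM_f$.

Let $\mu_t^{-l}$ be $\mu_t$ with product $l$ deleted and the other weights rescaled to sum to one. Set $B_k=0$ for $k>L$, and for $k\le L$ set

$$
B_{k,lt}=\sum_{j=1}^J(M_\lambda)_{lj}\big[q_k(W_{jt};\mu_t,\alpha)-q_k(W_{jt};\mu_t^{-l},\alpha)\big].
$$

At the true parameters, the $(l,t)$ entry of $M_\lambda D_k-B_k$ does not depend on $e_{lt}$. With a bandwidth $h$, the bias terms have components

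$$
\begin{aligned}
b_{0,k}&=-\sum_{0\le t-\tau\le h}(P_f)_{t\tau}\,(M_\lambda D_k)_t'\,e_\tau, &
b_{1,k}&=-\langle D_k,\,M_\lambda\,{\rm dg}(ee')\,\Gamma^{+\prime}\rangle,\\
b_{2,k}&=-\langle D_k,\,\Gamma^{+\prime}\,{\rm dg}(e'e)\,M_f\rangle, &
b_{3,k}&=\langle B_k,e\rangle .
\end{aligned}
$$

The first three correspond to the biases in MSW from predetermined regressors and heteroscedasticity. The fourth is the effect of a product's own error on the derivative of the inverse.

From now on these objects are evaluated at $(\theta^0,\Gamma^0,e)$, and a hat means evaluation at $(\hat\theta,\hat\Gamma,\hat e)$. With $D^{\lambda f}_{jt}$ the vector of $(j,t)$ entries of the $D_k^{\lambda f}$, define

$$
H_n=\frac1n\sum_{j,t}D^{\lambda f}_{jt}D^{\lambda f\prime}_{jt},\qquad 
\hat H=\frac1n\sum_{j,t}\hat D^{\lambda f}_{jt}\hat D^{\lambda f\prime}_{jt},\qquad 
\hat\Omega=\frac1n\sum_{j,t}\hat e_{jt}^2\,\hat D^{\lambda f}_{jt}\hat D^{\lambda f\prime}_{jt}.
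$$

### 4.1 Extension: Endogenous Regressors

Suppose now that some regressors are correlated with $e$. Let $Z_1,\dots,Z_M$ list the exogenous regressors and the instruments, and put

$$
e(\theta)=\xi(\theta)-[\xi(\theta)]_R,\qquad \Psi(\theta)=n^{-1}\langle Z,e(\theta)\rangle .
$$

MSW point out that GMM based on $\Psi$ can be inconsistent, because its equations can have spurious roots. We exclude such roots by penalizing any factor left in the residual. For a weight matrix $\mathcal W_n$, let $\check\theta$ minimize, up to $o(1/n)$,

$$
\Psi(\theta)'\mathcal W_n\Psi(\theta)+\big(\|e(\theta)\|^2/n\big)^3. \tag{4.2}
$$

The penalty uses the spectral norm, and it is negligible near $\theta^0$.

**Assumption IV (Relevance).** Uniformly over $\theta$ and over $\Gamma$ of rank at most $R$, with $N=\Delta(\theta)+\Gamma^0-\Gamma$,

$$
|\theta-\theta^0|\le O_p(1)\left(\|N\|/\sqrt n+|\langle Z,N\rangle|/n\right).
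$$

## 5 Consistency and Asymptotic Distribution

**Assumption EX (Errors and Regressors).**

(i) The $e_{jt}$ are independent, with mean zero, variances $\sigma_{jt}^2$, and $\mathbb Ee_{jt}^8\le C$.

(ii) $X_{jt}=x_{jt}(\zeta,e_{j1},\dots,e_{j,t-1})$ for a random element $\zeta$ independent of $e$, and $\mathbb E|X_{jt}|^8\le C$. The function $x_{jt}$ is Lipschitz in $e_{j\tau}$ with constant $C\rho^{t-\tau}$, for some $\rho\in(0,1)$.

**Assumption SF (Strong Factors).** The rows of $\lambda^0$ and $f^0$ are uniformly bounded, and $\lambda^{0\prime}\lambda^0/J$ and $f^{0\prime}f^0/T$ have positive definite limits.

Both are implied by Assumptions 2 and 4 of MSW, where the dependence on past errors is linear. Thus we use no more exogeneity than their limit theorem does.

**Theorem 5.1 (Consistency).** *Let Assumptions RC, EX and NC hold, and let $J,T\to\infty$. Then $\tilde\theta-\theta^0=O_p(\min(J,T)^{-1/2})$. If Assumption SF also holds, then $\hat R=R$ wpa1.*

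The next theorem is our main result. By Theorem 3.1, its Assumption NC follows either from Assumption VAR or, when $\bar R=R$, from the relevance condition of MSW.

**Theorem 5.2 (Limiting Distribution).** *Let Assumptions RC, EX, SF and NC hold. Let $J,T\to\infty$ with $J/T\to\kappa^2\in(0,\infty)$, and let $h/\log T\to\infty$ and $h=O(T^{1/8})$. Suppose that the non-random limits*

$$
H=\operatorname{plim}H_n,\qquad \Omega=\operatorname{plim}\frac1n\sum_{j,t}\sigma_{jt}^2D^{\lambda f}_{jt}D^{\lambda f\prime}_{jt}
$$

*exist. Then $H$ is positive definite, $\hat H\to_pH$, $\hat\Omega\to_p\Omega$, and*

$$
\sqrt{JT}\,(\hat\theta^*-\theta^0)\ \to_d\ \mathcal N\big(0,\ H^{-1}\Omega H^{-1}\big).
$$

With only eight moments, a product with a large error can take most of its market, and our bound on $b_3/\sqrt n$ is $O_p(J^{1/8})$. We therefore estimate the realized value of $b_3$, and do not require it to have a limit.

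**Theorem 5.3 (Efficiency).** *Let the assumptions of Theorem 5.2 hold with $\sigma_{jt}^2=\sigma^2>0$, so that the asymptotic variance is $\sigma^2H^{-1}$.*

(a) *For any instruments and weight matrix covered by Theorem 5.2 of MSW, the asymptotic variance of the LS-MD estimator is at least $\sigma^2H^{-1}$. Equality requires each $D_k^{\lambda f}$ to lie within Frobenius distance $o_p(\sqrt n)$ of the span of the projected regressors and instruments.*

(b) *Suppose also that the errors are normal, and that $X$ is bounded and independent of $e$. For each $u\in\mathbb R^{L+K}$ there are rank $R$ matrices $\Gamma^u$, depending only on $X$, with $\|\Gamma^u-\Gamma^0\|_F=O(1)$ and the following property. Holding the law of $X$ fixed, the log-likelihood ratio of $(\theta^0+u/\sqrt n,\Gamma^u)$ to $(\theta^0,\Gamma^0)$ is*

$$
\sigma^{-2}\big(u'S_n-\tfrac12u'Hu\big)+o_p(1),
$$

*where $S_n\to_d\mathcal N(0,\sigma^2H)$ and $\sqrt n(\hat\theta^*-\theta^0)=H^{-1}S_n+o_p(1)$.*

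Call an estimator regular if its centered and scaled limit law is the same along all the sequences in (b). By Le Cam's third lemma, $\hat\theta^*$ is regular. By the convolution theorem of Hájek (1970), the limit law of any regular estimator is $\mathcal N(0,\sigma^2H^{-1})$ convolved with another law. So $\sigma^2H^{-1}$ is the efficiency bound.

**Theorem 5.4 (Endogenous Regressors).** *Let Assumptions RC, EX(i) and SF hold, let $J/T\to\kappa^2\in(0,\infty)$, and let all $\|X_k\|_F$ and $\|Z_m\|_F$ be $O_p(\sqrt n)$.*

(a) *Suppose that Assumption IV holds, $\mathcal W_n\to_p\mathcal W>0$, and $\sqrt n\,\Psi(\theta^0)=O_p(1)$. Suppose also that $n^{-1}\langle D_k,Z_m^{\lambda f}\rangle\to_p\mathcal G_{km}$, where $\mathcal G$ has full row rank. Then*

$$
\sqrt n(\check\theta-\theta^0)=(\mathcal G\mathcal W\mathcal G')^{-1}\mathcal G\mathcal W\,\sqrt n\,\Psi(\theta^0)+o_p(1).
$$

(b) *Assumption IV follows from (3.1) if the eigenvalues of the matrix $(n^{-1}\langle Z_m,Z_{m'}\rangle)$ are bounded away from zero wpa1.*

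(c) *Assumption IV also holds if each $Z_m$ is a matrix of bounded rank plus a matrix $\tilde Z_m$ with $\|\tilde Z_m\|=o_p(\sqrt n)$, and wpa1 $|\langle\tilde Z,\Delta(\theta)\rangle|\ge cn|\theta-\theta^0|$ for all $\theta$.*

By Lemma A.4, $\sqrt n\,\Psi(\theta^0)$ equals, up to $o_p(1)$, the score in MSW's expansion of the LS-MD estimator. Its normal limit follows from their Assumptions 2 to 4 and does not use (3.1). With $\mathcal W$ the weight implicit in LS-MD, part (a) therefore gives their limit distribution.

Part (c) shows that the weakening is strict. Take plain logit with the single regressor $X=a\Gamma^0+Z+e$, where $Z$ has independent standard normal entries and is independent of $e$. Assumption IV holds for every $a$, while (3.1) fails once $a^2\lim\|\Gamma^0\|_F^2/n>1$.

## 6 Conclusion

With many products and markets and exogenous regressors, the taste parameters can be estimated efficiently in the presence of interactive fixed effects without choosing instruments. Idiosyncratic variation in the characteristics is enough for global identification. Our results are asymptotic, and we have not studied finite-sample performance. They do not cover weak factors or unbounded characteristics with random coefficients. With endogenous prices the relevance condition is weakened, but it remains an assumption.

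## Appendix A: Proofs

For a function $\varphi$ on $\mathbb R^d$, let $|\varphi|_{d+1}$ be the largest supremum on $2\mathbb B$ of $\varphi$ and its derivatives up to order $d+1$, in absolute value. For a signed measure $\nu$ on $\mathbb B$, let

$$
|\nu|_*=\sup\Big\{\Big|\int\varphi\,d\nu\Big|:\ |\varphi|_{d+1}\le1\Big\}.
$$

This is at most the total variation norm. Weak convergence of probability measures on $\mathbb B$ implies convergence in $|\cdot|_*$. We write $\iota_x$ for the unit mass at $x$, and ${\rm osc}_S\,\varphi=\sup_S\varphi-\inf_S\varphi$.

### A.1 Properties of the Inverse

In this subsection Assumption RC holds, and constants are uniform over $J$, the characteristics and the shares.

**Lemma A.1.**

(i) *For every $(\mu,\alpha)$, equation (4.1) has a unique solution that is bounded on $\mathbb B$, and it is real analytic on $\mathbb R^d$. The solution and its first two directional derivatives in $(\mu,\alpha)$ are uniformly bounded in $|\cdot|_{d+1}$, for directions $(\nu,a)$ with $|\nu|_*+|a|\le1$.*

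(ii) *$\nabla_\alpha\psi_t(\cdot\,;\alpha)=q(\cdot\,;\mu_t(\alpha),\alpha)$, and this function is Lipschitz in $\alpha$ for the norm $|\cdot|_{d+1}$.*

(iii) *Let $y_{lt}(\alpha)=q(\cdot\,;\mu_t(\alpha),\alpha)-q(\cdot\,;\mu_t^{-l}(\alpha),\alpha)$ and $\mu_{lt}=\mu_{lt}(\alpha^0)$. Then*

$$
|y_{lt}(\alpha)|_{d+1}\le C\mu_{lt},\qquad |y_{lt}(\alpha)-y_{lt}(\alpha^0)|_{d+1}\le C\mu_{lt}|\alpha-\alpha^0|.
$$

**Proof.** (i) If $\mathbb B$ has radius $c_0$, then

$$
e^{-c_0|v|}\le m_\mu(v)\le e^{c_0|v|},\qquad |m_\nu(v)|\le Ce^{3c_0|v|}|\nu|_*.
$$

By RC(ii) we may differentiate under the integrals. So $F$, $\gamma$ and $\Pi$ are uniformly bounded for $x,y\in2\mathbb B$, as are their derivatives of any fixed order in $(x,y)$ and of order up to two in $(\mu,\alpha)$. By Jensen's inequality, $F$ and $\Pi$ are also bounded away from zero there.

Write $\Pi\varphi=\int\Pi(\cdot,y)\varphi(y)\,d\mu(y)$. Since $\int\Pi(x,y)\,d\mu(y)=1$ and $\Pi(x,y)\ge c$, we have ${\rm osc}\,\Pi\varphi\le(1-c)\,{\rm osc}\,\varphi$ on $2\mathbb B$. Also $|\Pi\varphi|_{d+1}\le C\sup_{\mathbb B}|\varphi|$. Hence, on $C^{d+1}(2\mathbb B)$ modulo constants, $\Pi^k$ has norm at most $C(1-c)^k$, and $I-\Pi$ has a uniformly bounded inverse.

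Let $q$ be the representative of $(I-\Pi)^{-1}\gamma$ with $q(0)=0$. It solves (4.1) up to an additive constant. The probability measure $F\,d\mu$ is invariant under $\Pi$, and $\int\gamma F\,d\mu=\int d\dot G_\alpha=0$. Integrating against $F\,d\mu$ therefore shows that the constant is zero. Uniqueness follows from the contraction of oscillations.

The first two directional derivatives of the operator $\Pi$ are bounded on $C^{d+1}(2\mathbb B)$ and annihilate constants. Differentiating $(I-\Pi)^{-1}\gamma$ gives the derivative bounds. Finally, the right side of (4.1) is an entire function of $x$ divided by $F$, which is entire and positive on $\mathbb R^d$.

(ii) The Jacobian of (2.1) in $\delta_t$ is strictly diagonally dominant, so $\delta(\alpha)$ is continuously differentiable. Let $\varphi(x)$ be the total derivative of $\log F(x;\mu_t(\alpha),\alpha)$ in $\alpha$. Because the shares are fixed, $\nabla_\alpha\mu_{jt}(\alpha)=-\mu_{jt}(\alpha)\varphi(W_{jt})$. Inserting this in the derivative of $F$ gives $\varphi=\gamma+\Pi\varphi$. Hence $\nabla_\alpha\psi_t=\varphi-\varphi(0)=q$.

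By (2.2), each $\delta_{jt}(\alpha)$ is then uniformly Lipschitz. So are the logarithms of the weights of $\mu_t(\alpha)$ and $\mu_t^{-l}(\alpha)$. Both measures are thus Lipschitz in total variation, and (i) gives the Lipschitz claim.

(iii) Suppressing $\alpha$, we have $\mu_t-\mu_t^{-l}=\mu_{lt}(\alpha)(\iota_{W_{lt}}-\mu_t^{-l})$. So $y_{lt}(\alpha)$ is $\mu_{lt}(\alpha)$ times the derivative of $q$ in the direction $\iota_{W_{lt}}-\mu_t^{-l}$, averaged over the segment from $\mu_t^{-l}$ to $\mu_t$. By (i) and the proof of (ii), this average is bounded and Lipschitz in $\alpha$. Also $|\mu_{lt}(\alpha)-\mu_{lt}|\le C\mu_{lt}|\alpha-\alpha^0|$. ∎

**Lemma A.2.** *For each $\varepsilon>0$ there is $c>0$ such that, for every market, every $\alpha\in\mathcal A$, every $u\in\mathbb R^d$ and every ball $S\subset\mathbb B$ of radius $\varepsilon$,*

$$
{\rm osc}_S\big[\psi_t(x;\alpha)-\psi_t(x;\alpha^0)+u'x\big]\ \ge\ c\,|(\alpha-\alpha^0,u)|.
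$$

**Proof.** Suppose that the oscillation divided by $|(\alpha-\alpha^0,u)|$ tends to zero along a sequence of markets, parameters and balls. Since $\psi_t$ is bounded, $u$ stays bounded. Pass to a subsequence along which $\alpha$, $u$ and $S$ converge, and along which $\mu_t(\alpha^0)\to\mu$ and $\mu_t(\alpha)\to\mu_1$ weakly. Keep the names $\alpha,u,S$ for the limits. Put $F=F(\cdot\,;\mu,\alpha^0)$ and $F_1=F(\cdot\,;\mu_1,\alpha)$. Both parameter values reproduce the same shares, so $F\,d\mu=F_1\,d\mu_1$.

*Case 1: $(\alpha,u)\ne(\alpha^0,0)$.* Then $F(x)=c_1e^{u'x}F_1(x)$ on $S$ for some $c_1>0$, and by analyticity on $\mathbb R^d$. Hence $d\mu_1=c_1e^{u'x}d\mu$ and $m_{\mu_1}(v)=c_1m_\mu(v+u)$. It follows that, for all $x$,

$$
\int\frac{e^{x'v}}{m_\mu(v)}\,dG_{\alpha^0}(v)=\int\frac{e^{x'(v+u)}}{m_\mu(v+u)}\,dG_\alpha(v).
$$

By uniqueness of Laplace transforms, $G_{\alpha^0}$ is $G_\alpha$ shifted by $u$. Both have mean zero, so $u=0$. Then $\alpha=\alpha^0$ by RC(iii), a contradiction.

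*Case 2: $(\alpha,u)=(\alpha^0,0)$.* Along a further subsequence, the normalized vectors $(\alpha-\alpha^0,u)$ converge to a unit vector $(a,w)$. By Lemma A.1, $a'q(x;\mu,\alpha^0)+w'x$ is constant on $S$. It is analytic and vanishes at zero, so $a'q(x)=-w'x$ on $\mathbb R^d$. Substitute this in (4.1) and multiply by $F(x)$. The result is

$$
\int\chi\;a'd\dot G_{\alpha^0}+\int w'\nabla\chi\;dG_{\alpha^0}=0 \tag{A.1}
$$

for $\chi(v)=e^{x'v}/m_\mu(v)$ and all real $x$. By analyticity it holds for all complex $x$.

If $\chi$ is smooth with compact support, then $m_\mu\chi$ is a superposition of the functions $e^{i\omega'v}$ with rapidly decreasing weights. By Fubini's theorem, (A.1) holds for such $\chi$. By truncation it holds for $\chi(v)=w'v$. For that choice the first integral is zero, since every $G_\alpha$ has mean zero, and the second is $|w|^2$. So $w=0$. Then (A.1) gives $a'\dot G_{\alpha^0}=0$, and RC(iii) gives $a=0$, a contradiction. ∎

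### A.2 Proof of Identification

**Proof of Theorem 3.1.** (a) We use a small-ball argument in the spirit of Mendelson (2015). For $\theta\ne\theta^0$, (2.2) gives

$$
-\Delta_{jt}(\theta)/|\theta-\theta^0|=\varphi_t(W_{jt})+w'U_{jt},
$$

where $w$ is the part of $(\theta-\theta^0)/|\theta-\theta^0|$ that belongs to $U$. By Lemmas A.1 and A.2, each $\varphi_t$ vanishes at zero, is $C$-Lipschitz on $\mathbb B$, and has oscillation at least $c\sqrt{1-|w|^2}$ on every ball of radius $\varepsilon$ in $\mathbb B$. Let $\mathcal K$ be the non-random set of all $(\varphi_1,\dots,\varphi_T,w)$ with $|w|\le1$ and these properties. It suffices to bound

$$
\Lambda(\varphi,w,N)=\Big[\frac1n\sum_{j,t}\big(\varphi_t(W_{jt})+w'U_{jt}-N_{jt}\big)^2\Big]^{1/2}
$$

away from zero wpa1, uniformly over $\mathcal K$ and over $N$ of rank at most $2\bar R$.

Fix one triple $(\varphi,w,N)$. We claim that, given the past, each term in parentheses exceeds $c_1$ in absolute value with probability at least $c_1$, for a constant $c_1>0$.

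- If $|w|\ge1/2$, condition on $W$ under $Q_W\otimes Q_U$ and use the property of $Q_U$.
- If $|w|<1/2$, condition on $U$. The function $\varphi_t$ differs from any given constant by at least $c/4$ somewhere in the ball. By the Lipschitz bound, it differs by at least $c/8$ on a fixed fraction of the ball.

By the Azuma–Hoeffding inequality, at least $c_1n/2$ terms exceed $c_1$, except with probability $\exp(-c_1^2n/2)$. In that case $\Lambda\ge3c_2$, for a constant $c_2>0$.

Let $\ell=\min(J,T)$. Wpa1, $\sum_{j,t}|U_{jt}|^2\le\ell^2n$. On this event $\Lambda\ge c_2$ whenever $\|N\|_F>C\ell\sqrt n$, so we may restrict to smaller $N$. Choose a net within the remaining triples, with accuracy $c_2/2$ for each $\varphi_t$ in supremum norm, $c_2/(2\ell)$ for $w$, and $c_2\sqrt n$ for $N$ in Frobenius norm. Covering the Lipschitz functions and the singular value decomposition of $N$ shows that the logarithm of its size is at most

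$$
CT+C(J+T)\log\ell=o(n).
$$

By a union bound, $\Lambda\ge3c_2$ on the net wpa1. Hence $\Lambda\ge c_2$ for all triples.

(b) Write $\Gamma=\lambda f'$. Since $M_{(\lambda,\lambda^0)}(\Gamma^0-\Gamma)=0$,

$$
\|\Delta+\Gamma^0-\Gamma\|_F^2\ge\|\Delta\|_F^2-\|P_{(\lambda,\lambda^0)}\Delta\|_F^2\ge\|\mathcal P\Delta\|_F^2-\|P_{(\lambda,\lambda^0)}\Delta\|_F^2 .\qquad∎
$$

### A.3 Proof of Consistency

**Lemma A.3.** *If $x_1,\dots,x_J\in\mathbb B$ are fixed, and $\epsilon_j$ are independent with mean zero and bounded fourth moments, then $\mathbb E\,|\sum_j\epsilon_j\iota_{x_j}|_*^4\le CJ^2$.*

**Proof.** Let $|\varphi|_{d+1}\le1$. Multiply $\varphi$ by a fixed smooth cutoff that equals one on $\mathbb B$ and is supported inside $2\mathbb B$. Expand the product in a Fourier series on a cube, with frequencies $\omega_k$, $k\in\mathbb Z^d$. Its coefficients are at most $C(1+|k|)^{-d-1}$, so

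$$
\Big|\sum_j\epsilon_j\iota_{x_j}\Big|_*\le C\sum_k(1+|k|)^{-d-1}\Big|\sum_j\epsilon_je^{i\omega_k'x_j}\Big|.
$$

Each inner sum has $L^4$ norm $O(\sqrt J)$, and the weights are summable. ∎

Let $\mathcal F_t=\sigma(\zeta,e_1,\dots,e_t)$. Apply the lemma to market $t$ conditionally on $\mathcal F_{t-1}$. Uniformly over functions $\varphi_t$, which may depend on the data, we obtain

$$
\Big|\sum_{j,t}\varphi_t(W_{jt})e_{jt}\Big|\le O_p(T\sqrt J)\,\max_t|\varphi_t|_{d+1}. \tag{A.2}
$$

We also use the bound $\mathbb E\|e\|\le C(\sqrt J+\sqrt T)$, valid for independent centered entries with bounded fourth moments (Latała, 2005).

**Proof of Theorem 5.1.** By Assumption NC the profiled objective diverges as $|\beta|\to\infty$, so a minimizer $(\tilde\theta,\tilde\Gamma)$ exists wpa1. Let $\eta=\tilde\theta-\theta^0$, $\Delta=\Delta(\tilde\theta)$ and $N=\Delta+\Gamma^0-\tilde\Gamma$. Optimality gives $\|e+N\|_F\le\|e\|_F$, and so

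$$
\|N\|_F^2\le2|\langle e,\Delta\rangle|+2\sqrt{2\bar R}\,\|e\|\,(\|N\|_F+\|\Delta\|_F).
$$

Lemma A.1 gives $\|\Delta\|_F\le O_p(\sqrt n)|\eta|$. Together with (A.2) and $\langle X_k,e\rangle=O_p(\sqrt n)$, it also gives $|\langle e,\Delta\rangle|\le O_p(\sqrt{Tn})|\eta|$. Assumption NC gives $\sqrt n|\eta|\le C\|N\|_F$. Hence

$$
\|N\|_F=O_p(\sqrt J+\sqrt T), \tag{A.3}
$$

and the rate follows. Moreover,

$$
\|\xi(\tilde\theta)-\Gamma^0\|\le\|e\|+\|\Delta\|_F=O_p\big(\sqrt n\min(J,T)^{-1/2}\big).
$$

Under Assumption SF the $R$ nonzero singular values of $\Gamma^0$ are of order $\sqrt n$. Weyl's inequality gives $\hat R=R$ wpa1. ∎

### A.4 Proof of Limiting Distribution

The following expansion is that of Moon and Weidner (2015, 2017). We include a proof by the resolvent method of Kato (1980).

**Lemma A.4.** *Let $\Gamma$ have rank $R$ and smallest nonzero singular value $\varsigma$, and let $\|E\|\le\varsigma/4$. Then, in spectral norm,*

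$$
\Gamma+E-[\Gamma+E]_R=E^{\lambda f}-Q(E)+O(\|E\|^3/\varsigma^2),
$$

*where the remainder has rank at most $7R$ and*

$$
Q(E)=M_\lambda EM_fE'\Gamma^{+\prime}+\Gamma^{+\prime}E'M_\lambda EM_f+M_\lambda E\Gamma^+EM_f .
$$

*The projector onto the columns of $[\Gamma+E]_R$ is $P_\lambda+M_\lambda E\Gamma^++(M_\lambda E\Gamma^+)'+O(\|E\|^2/\varsigma^2)$. The transposed statement holds for its rows.*

**Proof.** Write $A^\sharp=\begin{pmatrix}0&A\\A'&0\end{pmatrix}$, $S=(\Gamma^\sharp)^+$ and $M={\rm diag}(M_\lambda,M_f)$. The circle $|z|=\varsigma/2$ encloses all eigenvalues of $(\Gamma+E)^\sharp$ except the $2R$ largest in absolute value. Consider

$$
\frac1{2\pi i}\oint z^k\big(z-(\Gamma+E)^\sharp\big)^{-1}dz .
$$

For $k=1$ this is $(\Gamma+E-[\Gamma+E]_R)^\sharp$. For $k=0$ it is the analogue of $M$ for $[\Gamma+E]_R$.

On the circle, $(z-\Gamma^\sharp)^{-1}=M/z-S-zS^2-\cdots$ has norm at most $2/\varsigma$. Expand the integrand in powers of $E^\sharp$ and take residues. For $k=1$ the terms up to second order are

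$$
ME^\sharp M-ME^\sharp ME^\sharp S-SE^\sharp ME^\sharp M-ME^\sharp SE^\sharp M.
$$

For $k=0$ the terms up to first order are $M-ME^\sharp S-SE^\sharp M$. The remaining terms are bounded by geometric series. Reading off blocks gives both expansions. The first remainder equals $\Gamma-[\Gamma+E]_R+(E-E^{\lambda f})+Q(E)$, which has rank at most $7R$. ∎

**Proof of Theorem 5.2.** By Theorem 5.1 we may take $\hat R=R$, and its proof then applies to $\hat\theta$. Here $J$, $T$ and $\sqrt n$ have the same order. Write the singular value decomposition as $\Gamma^0=\sum_r\varsigma_ru_rv_r'$. By Assumption SF, each $\varsigma_r$ is of order $J$, and the entries of $u_r$ and $v_r$ are $O(J^{-1/2})$. So $P_\lambda$ and $P_f$ have entries $O(1/J)$, and $M_\lambda$ and $M_f$ have bounded absolute row sums. If $R=0$, all terms involving the factors are absent.

We treat one component $D=D_k$ at a time, and put $V=M_\lambda D$ and $B=B_k$. Linear combinations of components are handled identically. The entries of $D$ and $V$ have bounded eighth moments. By Lemma A.1(iii), $|B_{lt}|\le C\mu_{lt}$, and $\sum_l\mu_{lt}\le1$. We also use $\|D\|_F=O_p(J)$, $\|e\|=O_p(\sqrt J)$ and $\|P_\lambda eP_f\|=O_p(1)$.

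*Step 1: The first order condition.* In Assumption NC, take $\theta=\theta^0+\epsilon a$ and $\Gamma=[\Gamma^0-\epsilon\,a\cdot(D-D^{\lambda f})]_R$, and let $\epsilon\to0$. Lemma A.4 gives $a'H_na\ge c|a|^2$ wpa1. So $H$ is positive definite.

Let $\eta=\hat\theta-\theta^0=O_p(J^{-1/2})$. Wpa1 the first order condition $\langle\hat D,\hat e\rangle=0$ holds. By Lemma A.1(ii), (A.2) and (A.3),

$$
\langle\hat D-D,\hat e\rangle=\langle\hat D-D,e\rangle+\langle\hat D-D,\hat e-e\rangle=O_p(J^{3/2}|\eta|).
$$

Apply Lemma A.4 with $E=e+\Delta(\hat\theta)$, so that $\|E\|=O_p(\sqrt J)$. The remainder has Frobenius norm $O_p(J^{-1/2})$. Also $\|Q(E)-Q(e)\|_F=O_p(\sqrt J|\eta|)$ and $|\Delta(\hat\theta)+\eta\cdot D|_\infty\le C|\eta|^2$. Therefore

$$
n(H_n\eta)_k=\langle D^{\lambda f},e\rangle-\langle D,Q(e)\rangle+O_p(J^{1/2}+J^{3/2}|\eta|). \tag{A.4}
$$

*Step 2: The bias terms.* In this step and the next we may assume that $X_{jt}$ depends on only the last $h$ errors. To justify this, set the earlier errors to zero in $x_{jt}$, project the $W$ component onto $\mathbb B$, and recompute $\delta^0$, $\mu_t$, $D$ and $B$. By Lemma A.1(i), the entries change by $O_p(\rho^h|e|_\infty)$. This is smaller than any power of $1/n$, so it does not affect the conclusions of the two steps.

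Column $t$ of $D$, $V$ and $B$ is now a function of $\zeta$ and $e_{t-h},\dots,e_t$. A bar denotes expectation given $\zeta$, and a tilde the deviation from it. Centered columns more than $h$ apart are independent given $\zeta$, so

$$
\mathbb E\|\tilde VP_f\|_F^2\le ChJ. \tag{A.5}
$$

Call the pairs with $0\le t-\tau\le h$ the band. Let $z_t\in\mathbb R^J$ be any function of $\zeta,e_{t-h},\dots,e_t$ with $\mathbb E|z_t|^2\le CJ$, and let $w_{t\tau}=O(1/J)$ be non-random. Then

$$
\sum_{(t,\tau)\text{ off the band}}w_{t\tau}\,\tilde z_t'e_\tau=O_p(h\sqrt J). \tag{A.6}
$$

Indeed, each $\tilde z_t'e_\tau$ has second moment $O(J)$. The terms $(t,\tau)$ and $(t',\tau')$ are uncorrelated unless either $\tau=\tau'$ and $|t-t'|\le h$, or both $(t',\tau)$ and $(t,\tau')$ lie in the band. There are $O(T^2h^2)$ such pairs of terms.

Put $Y=V-B-\bar VP_f$. Then

$$
\langle D^{\lambda f},e\rangle=\langle Y,e\rangle+\langle B,e\rangle-\sum_{t,\tau}(P_f)_{t\tau}\tilde V_t'e_\tau .
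$$

Off the band, use (A.6). On the band, replacing $\tilde V_t$ by $V_t$ costs $O_p(h\sqrt J)$, because $\mathbb E|\bar V_t'e_\tau|\le C\sqrt J$. Thus

$$
\langle D^{\lambda f},e\rangle=\langle Y,e\rangle+b_{0,k}+b_{3,k}+o_p(J). \tag{A.7}
$$

Next, $\langle D,Q(e)\rangle$ is a sum over $r$ of three terms. Since $\|P_\lambda eP_f\|=O_p(1)$, one projector can be dropped from each at a cost of $O_p(\sqrt J)$. They become

$$
T_1=\frac{(Vv_r)'ee'u_r}{\varsigma_r},\qquad T_2=\frac{v_r'e'eM_fD'u_r}{\varsigma_r},\qquad T_3=\frac{(ev_r)'Ve'u_r}{\varsigma_r}.
$$

Summed over $r$, the diagonal parts of $ee'$ and $e'e$ in $T_1$ and $T_2$ give $-b_{1,k}$ and $-b_{2,k}$. Let $E_1$ and $E_2$ be the off-diagonal parts. Each has norm $O_p(J)$. For $\zeta$-measurable unit vectors $a_1,a_2$, the form $a_1'E_ia_2$ has second moment $O(J)$. We bound the three remaining pieces.

- In $T_1$, split $V=\bar V+\tilde V$. With $E_1$, the first part contributes $O_p(\sqrt J)$. The second contributes $O_p(\sqrt{hJ})$ by (A.5).
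- In $T_2$ with $E_2$, dropping $M_f$ costs $O_p(\sqrt J)$. What remains is $\sum_{\tau\ne t}w_\tau z_t'e_\tau$, where $w_\tau=O(1/J)$, $z_t=a_te_t$ and $a_t=D_t'u_r/\sqrt J$. The scalars $a_t$ have bounded eighth moments. The band contributes $O_p(h\sqrt J)$, since $\mathbb E|a_te_t'e_\tau|\le C\sqrt J$ for $\tau\ne t$. Off the band, (A.6) handles $\tilde z_t$. Bessel's inequality gives $|\bar z_t|^2\le C\,\mathbb E(a_t^2\mid\zeta)$, so the $\bar z_t$ contribute $O_p(\sqrt J)$.
- We have $T_3=J^{-1/2}\sum_{t,\tau}w_\tau z_t'e_\tau$, where $w_\tau=O(1/J)$ and $z_t=(e_t'u_r)V_t$. In this sum the band contributes $O_p(hJ)$ by the Cauchy–Schwarz inequality. Off the band, the $\bar z_t$ contribute $O_p(J)$, and (A.6) handles $\tilde z_t$. So $T_3=O_p(h\sqrt J)$.

Hence $-\langle D,Q(e)\rangle=b_{1,k}+b_{2,k}+o_p(J)$.

*Step 3: The central limit theorem.* For $k\le L$,

$$
Y_{lt}=\sum_j(M_\lambda)_{lj}\,q_k(W_{jt};\mu_t^{-l},\alpha^0)-(\bar VP_f)_{lt}.
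$$

This is $\mathcal F_t$-measurable and does not depend on $e_{lt}$. For $k>L$, the column $Y_t$ is $\mathcal F_{t-1}$-measurable. In both cases $Y_t'e_t$ is a martingale difference. Write

$$
Y_t'e_t=D_t'e_t-D_t'P_\lambda e_t-B_t'e_t-(\bar VP_f)_t'e_t.
$$

Each term has fourth moment $O(J^2)$. For the first, use Lemma A.3 when $k\le L$, and independence of $D_t$ and $e_t$ otherwise. For the second, $|P_\lambda e_t|$ has bounded eighth moment. The third is at most $C\max_l|e_{lt}|$. In the fourth, the coefficients are independent of $e_t$. This verifies Lyapunov's condition.

For the conditional variance, take $l\ne m$, and let $Y_{lt}^{(m)}$ be $Y_{lt}$ with product $m$ also deleted from $\mu_t$. It depends on neither $e_{lt}$ nor $e_{mt}$. With $\mathbb E_{t-1}=\mathbb E(\cdot\mid\mathcal F_{t-1})$, it follows that

$$
\mathbb E_{t-1}\,e_{lt}e_{mt}Y_{lt}Y_{mt}=\mathbb E_{t-1}\,e_{lt}e_{mt}\big(Y_{lt}-Y_{lt}^{(m)}\big)\big(Y_{mt}-Y_{mt}^{(l)}\big).
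$$

By Lemma A.1(i), $|Y_{lt}-Y_{lt}^{(m)}|\le C\mu_{mt}/(1-\mu_{lt})$. Moreover,

$$
\sum_{l\ne m}\frac{\mu_{mt}}{1-\mu_{lt}}\cdot\frac{\mu_{lt}}{1-\mu_{mt}}\le6 .
$$

Indeed, at most one weight exceeds $1/2$. Pairs that include it contribute at most $2$, and the other pairs at most $4$. So the cross terms of all markets sum to at most $C\sum_t\mathbb E\max_le_{lt}^2=O(J^{5/4})=o(n)$.

The sums $\sum_le_{lt}^2Y_{lt}^2$ and $\sum_l\sigma_{lt}^2Y_{lt}^2$ have the same mean given $\mathcal F_{t-1}$, and both have second moment $O(J^2)$. Hence the three quantities

$$
\sum_t\mathbb E_{t-1}(Y_t'e_t)^2,\qquad \sum_{l,t}\sigma_{lt}^2Y_{lt}^2,\qquad \sum_{l,t}e_{lt}^2Y_{lt}^2
$$

differ by $o_p(n)$.

Since $Y-D^{\lambda f}=\tilde VP_f-B$, (A.5) gives $\mathbb E\|Y-D^{\lambda f}\|_F^2=o(n)$. The entries have bounded eighth moments, so their average fourth moment also tends to zero. We may therefore replace $Y$ by $D^{\lambda f}$ in the last two sums. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) now gives, for the vector of all components,

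$$
\frac{\langle Y,e\rangle}{\sqrt n}\to_d\mathcal N(0,\Omega),\qquad\text{and also}\qquad \frac1n\sum_{j,t}e_{jt}^2D_{jt}^{\lambda f}D_{jt}^{\lambda f\prime}\to_p\Omega. \tag{A.8}
$$

*Step 4: The expansion.* Let $b=b_0+b_1+b_2+b_3$. The norm bounds above give $b_0=O_p(hJ)$ and $b_1,b_2=O_p(J)$. Also $|b_3|\le C\sum_t\max_l|e_{lt}|=O_p(J^{9/8})$. So (A.4), (A.7) and (A.8) give $\eta=O_p(J^{-7/8})$, and then

$$
\sqrt n\,\eta=H_n^{-1}\big(\langle Y,e\rangle+b\big)/\sqrt n+o_p(1).
$$

Lemma A.5 below and $b=O_p(J^{9/8})$ imply $\hat H^{-1}\hat b-H_n^{-1}b=o_p(J)$. Therefore

$$
\sqrt n(\hat\theta^*-\theta^0)=H^{-1}\langle Y,e\rangle/\sqrt n+o_p(1), \tag{A.9}
$$

and the theorem follows from (A.8) and Lemma A.5. ∎

### A.5 Consistency of Bias and Variance Estimators

**Lemma A.5.** *Under the assumptions of Theorem 5.2, $\hat b-b=O_p(J^{3/4})$, $\hat H-H_n=O_p(J^{-1/2})$, and $\hat\Omega\to_p\Omega$.*

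**Proof.** We use $\eta=O_p(J^{-7/8})$, which was obtained without this lemma. The entries of $ev_r$ and $e'u_r$ have bounded eighth moments, so their maximum is $O_p(J^{1/8})$. With Lemmas A.1 and A.4 this gives

$$
|\hat D-D|_\infty=O_p(J^{-7/8}),\qquad \|\hat e-e^{\lambda f}\|_F=O_p(J^{1/8}),\qquad |e-e^{\lambda f}|_\infty=O_p(J^{-3/8}). \tag{A.10}
$$

In particular, the rows and columns of $\hat e-e$ have norm $O_p(J^{1/8})$, uniformly.

Let $A=\hat P_\lambda-P_\lambda$. Lemma A.4 gives $\|A\|=O_p(J^{-1/2})$. In its expansion of $A$, the rows of $M_\lambda e\Gamma^{0+}$ are uniformly $O_p(J^{-7/8})$, and those of its transpose are $O_p(J^{-1})$. The terms with $\Delta(\hat\theta)$ and the remainder have norm $O_p(J^{-7/8})$. So all rows of $A$ are $O_p(J^{-7/8})$. The identity $A=AP_\lambda+P_\lambda A+A^2$, and the same argument for $f$, give

$$
|\hat P_\lambda-P_\lambda|_\infty+|\hat P_f-P_f|_\infty=O_p(J^{-11/8}). \tag{A.11}
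$$

We also have $\|\hat\Gamma^+-\Gamma^{0+}\|=O_p(J^{-3/2})$. This follows from $\|\hat\Gamma-\Gamma^0\|=O_p(\sqrt J)$ and the inequality $\|A_1^+-A_2^+\|\le3\max_i\|A_i^+\|^2\|A_1-A_2\|$ (Wedin, 1973).

It follows that $\hat V-V$ and $\hat D^{\lambda f}-D^{\lambda f}$ have Frobenius norm $O_p(\sqrt J)$, as does $\hat e-e$ by (A.3). This proves the claim for $\hat H$. We turn to the bias terms.

- For $b_0$, the Cauchy–Schwarz inequality on the band and (A.11) bound the error by $O_p(hJ^{-11/8}J^2+hJ^{-1}J^{3/2})=O_p(J^{3/4})$.
- We have $b_{1,k}=-{\rm Tr}[{\rm dg}(ee')\,\Gamma^{0+\prime}V']$. The diagonal factor has norm $O_p(J)$ and estimation error $O_p(J^{5/8})$. The other factor has rank at most $R$, norm $O_p(1)$ and estimation error $O_p(J^{-1/2})$. So the total error is $O_p(J^{5/8})$. The same argument applies to $b_2$.
- Lemma A.1(iii) and (A.11) give $|\hat B_{lt}-B_{lt}|\le O_p(J^{-3/8})\mu_{lt}$ uniformly. So $\langle\hat B-B,e\rangle=O_p(J^{3/4})$. Also $\|\hat B\|_F=O_p(\sqrt J)$ and $\sum_{l,t}|\hat B_{lt}|=O_p(J)$. Then (A.10) gives $\langle\hat B,\hat e-e\rangle=O_p(J^{5/8})$.

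Finally, by (A.11) the errors in the projectors have absolute row and column sums $o_p(1)$. With (A.10), the entries of $\hat D^{\lambda f}-D^{\lambda f}$ and of $\hat e-e$ therefore have average fourth power $o_p(1)$. Hölder's inequality and (A.8) give $\hat\Omega\to_p\Omega$. ∎

### A.6 Proof of Efficiency

**Proof of Theorem 5.3.** (a) Let $Z$ list the regressors and instruments. Let $\Xi$ be the limit of $(n^{-1}\langle Z_m^{\lambda f},Z_{m'}^{\lambda f}\rangle)$, and let $\mathcal G$ be as in Theorem 5.4. The variance in Theorem 5.2 of MSW is

$$
\sigma^2(\mathcal G\mathcal W\mathcal G')^{-1}\mathcal G\mathcal W\,\Xi\,\mathcal W\mathcal G'(\mathcal G\mathcal W\mathcal G')^{-1}\ \ge\ \sigma^2(\mathcal G\Xi^{-1}\mathcal G')^{-1},
$$

by the usual inequality for GMM weights. The matrix $H-\mathcal G\Xi^{-1}\mathcal G'$ is the limit of $n^{-1}$ times the Gram matrix of the residuals from regressing the $D_k^{\lambda f}$ on the $Z_m^{\lambda f}$. Both claims follow.

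(b) Take $\zeta=X$ and argue conditionally on $X$.

*The alternatives.* Let $\mu_t^\circ$ be $\mu_t$ with each $\exp(e_{jt})$ replaced by its mean, and let $D^\circ$ be $D$ computed from $\mu_t^\circ$. Before normalization, the weights of $\mu_t^\circ$ sum to at least $cJ$. Lemma A.3, applied to the centered unnormalized weights, gives $\mathbb E|\mu_t-\mu_t^\circ|_*^4\le CJ^{-2}$. By Lemmas A.1 and A.3, $\mathbb E\|D_k-D_k^\circ\|_F^2\le CT$, and the variables $e_t'(D_k-D_k^\circ)_t$ are independent with bounded second moments.

Put $N=u\cdot D^\circ/\sqrt n$ and $\Gamma^u=[\Gamma^0-N+N^{\lambda f}]_R$. Then $\|N\|_F\le C$ and $\|N^{\lambda f}\|_F^2\to_pu'Hu$. By Lemmas A.1 and A.4, the errors implied by the alternative are $e+E$, where

$$
E=-N^{\lambda f}-u\cdot(D-D^\circ)/\sqrt n+E_1+E_2 .
$$

Here $E_1$ is a function of $X$ with $\|E_1\|_F=O(1/J)$, and $E_2$ has entries $\varphi_t(W_{jt})$ with $|\varphi_t|_{d+1}=O(1/n)$. Using (A.2) for $E_2$, we get $\langle E_1+E_2,e\rangle=o_p(1)$.

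*The Jacobian.* The density of the log shares in a market is the normal density of the implied errors, divided by $\det(\partial\log s/\partial\delta')$. Drop the index $t$, and let $\mathbf P_{jl}=\Pi(W_j,W_l)\mu_l(\alpha)$ for $j,l=0,\dots,J$. This is a stochastic matrix with stationary vector $s=(s_0,\dots,s_J)'$. Differentiating (2.1) shows that the Jacobian is $I-\mathbf P$ with row and column $0$ removed. The adjugate of $I-\mathbf P$ is a multiple of $\mathbf 1s'$, so the determinant equals $s_0\det(I-\mathbf P+\mathbf 1s')$.

The inverse of the last matrix is $I+\sum_{k\ge1}(\mathbf P^k-\mathbf 1s')$. It has bounded absolute row sums by the contraction in the proof of Lemma A.1. At fixed shares, $|\nabla_\alpha\mathbf P_{jl}|\le C\mu_l(\alpha)$. By Jacobi's formula, the log determinant therefore has a uniformly bounded derivative in $\alpha$.

*The likelihood ratio.* The log-likelihood ratio $\mathcal L$ is $-\sigma^{-2}(\langle E,e\rangle+\frac12\|E\|_F^2)$ plus the Jacobian terms. The Jacobian terms and the terms $e_t'(u\cdot(D-D^\circ))_t/\sqrt n$ form a sum of $T$ independent variables with second moments $O(1/n)$. Such a sum equals a bounded function of $X$ plus $o_p(1)$. Hence

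$$
\mathcal L=\mathcal L^\circ+c_n(X)+o_p(1),\qquad \mathcal L^\circ=\sigma^{-2}\big(\langle N^{\lambda f},e\rangle-\tfrac12\|N^{\lambda f}\|_F^2\big),
$$

with $c_n$ bounded.

Under the alternative, $e+E$ has independent normal entries, and $\Gamma^u-\Gamma^0$ is a function of $X$ with bounded Frobenius norm. Expanding around the alternative, the same bounds give $\mathcal L=O_p(1)$ there. So $\exp\mathcal L$ is uniformly integrable under the null. The same holds for $\exp(\mathcal L^\circ+c_n)$, and the difference of the two tends to zero in $L^1$. Given $X$, their means are $1$ and $\exp c_n$. Hence $c_n=o_p(1)$.

The expansion thus holds with $S_n=\langle(D^\circ)^{\lambda f},e\rangle/\sqrt n$. Finally, $\mathbb E\|Y-(D^\circ)^{\lambda f}\|_F^2=o(n)$. The variance calculation of Step 3 then gives $S_n=\langle Y,e\rangle/\sqrt n+o_p(1)$. The remaining claims follow from (A.8) and (A.9). ∎

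### A.7 Proof for Endogenous Regressors

**Proof of Theorem 5.4.** Write $\eta=\theta-\theta^0$. By Lemma A.1, $\|\Delta(\theta)\|_F\le O_p(\sqrt n)|\eta|$ uniformly in $\theta$.

(a) Since $\|e(\theta^0)\|\le\|e\|$, the objective (4.2) is $O_p(J^{-2})$ at $\theta^0$. Hence

$$
\Psi(\check\theta)=O_p(1/J),\qquad \|e(\check\theta)\|/\sqrt n=O_p(J^{-1/3}).
$$

The matrix $e-e(\theta^0)$ has rank at most $2R$ and norm $O_p(\sqrt J)$, so $\langle Z,e\rangle/n=O_p(J^{-1/2})$. Assumption IV with $N=e(\check\theta)-e$ now gives $\check\theta-\theta^0=O_p(J^{-1/3})$.

Uniformly over $|\eta|\le J^{-1/4}$, Lemmas A.1 and A.4 give

$$
\Psi(\theta)=\Psi(\theta^0)-(\mathcal G+o_p(1))'\eta+O_p\big(|\eta|^2+J^{-1/2}|\eta|+J^{-3/2}\big).
$$

Since $\mathcal G$ has full row rank, $\check\theta-\theta^0=O_p(1/J)$. At that distance from $\theta^0$ the penalty is $O_p(J^{-3})=o_p(1/n)$. So $\check\theta$ minimizes $(\Psi(\theta^0)-\mathcal G'\eta)'\mathcal W(\Psi(\theta^0)-\mathcal G'\eta)$ up to $o_p(1/n)$, which proves the expansion.

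(b) Write $\Gamma=\lambda f'$ and $P=P_{(\lambda,\lambda^0)}$. Since $\Delta-N=P(\Delta-N)$,

$$
\|\mathcal P\Delta\|_F-\|P\Delta\|_F\le\|\mathcal PN\|_F+\sqrt{2R}\,\|N\|.
$$

By (3.1), the left side is at least $cn|\eta|^2/(2\|\Delta\|_F)$. The eigenvalue condition gives $\|\mathcal PN\|_F\le C|\langle Z,N\rangle|/\sqrt n$. Assumption IV follows.

(c) We have

$$
\langle\tilde Z,\Delta\rangle=\langle Z,N\rangle-\langle Z-\tilde Z,N\rangle-\langle\tilde Z,\Gamma^0-\Gamma\rangle .
$$

The second term is $O_p(\sqrt n)\|N\|$, because each $Z_m-\tilde Z_m$ has bounded rank and norm $O_p(\sqrt n)$. The third is $o_p(\sqrt n)(\|N\|+\|\Delta\|_F)$, because $\Gamma^0-\Gamma=N-\Delta$ has rank at most $2R$. Hence

$$
(c-o_p(1))\,n|\eta|\le|\langle Z,N\rangle|+O_p(\sqrt n)\|N\|,
$$

which is Assumption IV. ∎
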